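\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ifull}{I_{\mathrm{full}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Much Clean-Up Does the Hypergraph SBM Need?\\
Sharp Thresholds for Stable Local Spectral Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery in the $d$-uniform hypergraph stochastic block model with two balanced communities and logarithmic degrees. Gaudio and Joshi showed that the second eigenvector of the similarity matrix, and a semidefinite program built on that matrix, succeed down to the min-bisection threshold. For $d\ge4$ this falls short of the information-theoretic threshold.

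We prove that no stable local spectral algorithm does better, even with access to the whole hypergraph. For a small constant $c>0$, such an algorithm may use $n^c$ matrices whose rows are arbitrary functions of neighborhoods of radius $c\log n/\log\log n$. It may combine their eigenvectors linearly, with coefficients chosen by an oracle. Stability means that each eigenvalue used has at most $n^c$ eigenvalues within distance $n^{-c}$, and that signs must be correct with margin $n^{-c}$, after normalization.

More generally, we find the sharp threshold and error exponent when the eigenvectors are passed through a local polynomial clean-up of degree $k$. The thresholds form a staircase. It starts at the min-bisection threshold and reaches the information-theoretic one exactly when $k$ reaches the largest odd integer below $d$. We also show, with no stability assumption, that below the min-bisection threshold no local reweighting makes the planted partition the unique optimum of min-bisection or of its relaxations.
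\end{abstract}

\section{Introduction}
Many networks record interactions among groups rather than pairs. A common way to cluster such a network is to turn it into a matrix and read the communities from a few eigenvectors. There is much freedom in choosing the matrix: one can normalize by degrees, reweight by motifs, count walks, or use several matrices at once. We ask how much this freedom is worth.

We work with the hypergraph stochastic block model (HSBM) \cite{GD14} in the logarithmic degree regime. Fix $d\ge3$ and $\alpha>\beta>0$, let $n$ be even, and put $f_n=\log n/\binom{n-1}{d-1}$. The labeling $\sigma\in\{\pm1\}^n$ is uniform among balanced vectors. Given $\sigma$, each $d$-subset $e$ of $[n]$ is independently a hyperedge of $G$ with probability
\[
p_e=\begin{cases}\alpha f_n&\text{if $\sigma$ is constant on $e$},\\ \beta f_n&\text{otherwise.}\end{cases}
\]
Exact recovery means finding $\pm\sigma$ with probability $1-o(1)$. Its information-theoretic threshold is $\Ifull=1$, where $\Ifull=2^{1-d}(\sqrt\alpha-\sqrt\beta)^2$ \cite{KBG18}. Efficient algorithms attain this threshold by following a rough estimate with a clean-up stage \cite{CLW19,ZT23,DW23}.

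The basic matrix attached to $G$ is its \emph{similarity matrix} $W$. It has zero diagonal, and $W_{ij}$ is the number of hyperedges through both $i$ and $j$. Kim, Bandeira, and Goemans \cite{KBG18} showed that min-bisection on $W$ has threshold $I=1$, where
\begin{equation}\label{eq:I}
I=\max_{z\ge0}\frac1{2^{d-1}}\Big[\alpha\big(1-e^{-(d-1)z}\big)+\beta\sum_{j=1}^{d-1}\binom{d-1}{j}\big(1-e^{-(d-1-2j)z}\big)\Big].
\end{equation}
Gaudio and Joshi \cite{GJ23} reached this threshold efficiently in two ways. If $I>1$, then with high probability $\sigma\sigma^\top$ is the unique optimum of a semidefinite program (SDP), and the second eigenvector $u_2$ of $W$, suitably oriented, satisfies $\min_v\sqrt n\,\sigma_vu_{2,v}=\Omega(1)$. Neither method has a clean-up stage.

For $d\ge4$ we have $I<\Ifull$. For instance, $(d,\alpha,\beta)=(4,169,100)$ gives $I\approx0.90$ and $\Ifull=1.125$. It was suggested in \cite{GJ23} that $I=1$ is the information-theoretic threshold given $W$. However, Bresler, Guo, and Polyanskiy \cite{BGP24} showed that $G$ can be reconstructed from $W$ at this density, so the gap is not caused by missing information. Wang \cite{Wang23} asked whether a one-stage algorithm can succeed inside the gap. We consider two forms of this question:
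\begin{center}
\emph{Can a better matrix, or a family of matrices, beat the min-bisection threshold?}\\[2pt]
\emph{If not, how nonlinear must the clean-up stage be?}
\end{center}

\subsection{Our Contributions}
We answer both questions for local matrices, subject to the stability requirements in the abstract. The answer is given by explicit constants
\[
I=I_1=I_2<I_3=I_4<\dots<I_{k_*}=\Ifull\qquad(d\ge4),
\]
where $k_*$ is the largest odd integer below $d$.

Our main contribution is a lower bound (Theorem \ref{thm:lower}). Suppose $I_k<1$. Take up to $n^c$ local matrices, and score each vertex by a local polynomial of degree $k$ in their outlier eigenvectors. Then at least $n^{1-I_k-\eps}$ vertices receive a score that has the wrong sign or is smaller than $n^{-c}$ in magnitude. Here $c>0$ depends on $\eps$ and the fixed parameters. The case $k=1$ shows that the threshold of the spectral algorithm of \cite{GJ23} is optimal in this class, even though we ask for a far smaller margin than that algorithm provides.

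Our second contribution is a matching algorithm (Theorem \ref{thm:upper}), which applies one polynomial of degree $k$ to $u_2$. Within this class, therefore, changing the matrix never improves the threshold, and raising the degree of the clean-up does.

Our third contribution concerns optimization (Theorem \ref{thm:obj}). If $I_k<1$, then no even local objective of degree $k+1$ has the planted bisection as its unique maximizer. For $k=1$ this covers every local reweighting of min-bisection and of the SDP. No margin or eigenvalue assumption is needed here.

The main difficulty is that an arbitrary local matrix need not be close to its expectation, and its eigenvectors need not be flat. The entrywise expansions of \cite{AFWZ20,GJ23} are thus unavailable. We instead show that, near suitably chosen vertices, every outlier eigenvector is approximately a linear function of data from the rest of the hypergraph, with coefficients that cannot exploit the labels.

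\paragraph{Organization.} Section \ref{sec:results} states the results. Sections \ref{sec:obj} and \ref{sec:spec} outline the two lower bounds and state the key lemmas. Section \ref{sec:disc} lists open problems. Complete proofs are in the appendices.

\subsection{Further Related Work}
\paragraph{Limits of spectral methods.} For graphs with two symmetric communities, one eigenvector is optimal \cite{AFWZ20}. The closest lower bound to ours is due to Dhara, Gaudio, Mossel, and Sandon \cite{DGMS22}. In the censored block model, they show that linear combinations of the top eigenvectors of one signed adjacency matrix are typically suboptimal, while two matrices suffice. We borrow their view of a spectral algorithm as a separating hyperplane. Zhang \cite{Zhang23} finds the error exponent of adjacency spectral clustering in graphs. Wang \cite{Wang23} studies $W$ and its normalized Laplacian in non-uniform HSBMs, and attributes their shortfall to the passage from a tensor to a matrix. These works treat specific matrices or small parametric families.

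\paragraph{Other matrices.} Our definitions are designed to include matrices used for sparse networks, such as self-avoiding walk counts \cite{Mas14,PZ21}, graph powers \cite{ABRS20}, and the Bethe Hessian and its relation to the non-backtracking operator \cite{SKZ14,SZ22}. They are covered when they satisfy our radius and eigenvalue conditions.

\paragraph{Techniques.} Bounding the mass of every halfspace from below by tilting the measure is a classical idea; see \cite{DFM92}. Deleting a few vertices to gain independence is the leave-one-out, or cavity, method used in \cite{AFWZ20,GJ23}. Concentration of resolvents under low-rank changes is standard in random matrix theory. Proposition \ref{prop:compare} is in the spirit of the dense model theorem \cite{RTTV08}.

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and spectral norms, and $\one$ for the all-ones vector. The symbols $x_S$ and $M_{ST}$ denote restrictions. The identity matrix is $\mathbf I$, and $\mathbf I_U$ is the coordinate projection onto $U$. ``With high probability'' means with probability $1-o(1)$.

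Two vertices are adjacent if they share a hyperedge, and $B^G_\rho(i)$ is the ball of radius $\rho$ around $i$. The \emph{neighborhood} $N^G_\rho(i)$ consists of $i$ and all hyperedges containing a vertex at distance less than $\rho$ from $i$. Vertex names are part of the neighborhood. A hypergraph is \emph{tame} if all its degrees are at most $\log^2n$. The HSBM is tame with high probability.

\section{Main Results}\label{sec:results}
Define weights on $\{\pm1\}^{d-1}$ by $\mu(\one)=2^{1-d}\alpha$ and $\mu(s)=2^{1-d}\beta$ for $s\neq\one$. Let $\mathcal P_k$ be the space of odd multilinear polynomials of degree at most $k$ in $d-1$ variables. For $k\ge1$, set
\begin{equation}\label{eq:Ik}
I_k=\max_{g\in\mathcal P_k}\ \sum_{s}\mu(s)\big(1-e^{-g(s)}\big).
\end{equation}

\begin{lemma}\label{lem:Ik}
The maximizer $g_k$ in \eqref{eq:Ik} exists, is unique, and is symmetric in its variables. The weights $\nu(s)=\mu(s)e^{-g_k(s)}$ satisfy
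\begin{equation}\label{eq:orth}
\sum_s\nu(s)g(s)=0\qquad\text{for all }g\in\mathcal P_k.
\end{equation}
Moreover, $I_1=I$, $I_k=\Ifull$ for $k\ge k_*$, and $I_k=I_{k+1}<I_{k+2}$ for every odd $k<k_*$.
\end{lemma}

We now define the class of algorithms. Given a constant $c>0$, put
\[
L=n^c,\qquad r=\lfloor c\log n/\log\log n\rfloor .
\]

\begin{definition}[\textbf{Design}]\label{def:design}
A \emph{local matrix} assigns to each hypergraph $G$ on $[n]$ a real symmetric $n\times n$ matrix $M(G)$ whose $i$-th row is supported on $B_r^G(i)$ and determined by $N_r^G(i)$. A \emph{local form of degree $j\ge0$} assigns to each $G$ and $v$ an array $a_v:B_r^G(v)^j\to\R$ determined by $N_r^G(v)$.

A \emph{$c$-design of degree $k$} is a list of at most $L$ local matrices $M_1,M_2,\dots$ and at most $L$ local forms of degree at most $k$. They are normalized so that $\norm{M_j(G)}\le1$ and all entries of $a_v$ lie in $[-1,1]$ whenever $G$ is tame.
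\end{definition}

A design may depend on $n,d,\alpha,\beta$ and on independent random bits. It need not be efficiently computable. Fix an integer $b\ge1$ and write $M(\theta)=\sum_j\theta_jM_j(G)$.

\begin{definition}[\textbf{Outlier vectors and scores}]\label{def:score}
A unit vector $u\in\R^n$ is an \emph{outlier vector} if there is a $\theta$ with at most $b$ nonzero coordinates, all in $[-1,1]$, such that $M(\theta)u$ is a multiple of $\one$ (possibly zero) and $M(\theta)$ has at most $L$ eigenvalues in $[-1/L,1/L]$.

A \emph{score} is a vector $x\in\R^n$ that is a sum of at most $L$ terms
\[
v\mapsto h\sum_{i_1,\dots,i_j}a_v(i_1,\dots,i_j)\,y^{(1)}_{i_1}\cdots y^{(j)}_{i_j},
\]
where $|h|\le1$, $a$ is a form in the design, and each $y^{(l)}$ is $\sqrt n$ times an outlier vector.
\end{definition}

Taking $M(\theta)=M-\lambda\mathbf I$ gives the eigenvectors of $M$ whose eigenvalues are isolated, or lie in a small cluster. Allowing multiples of $\one$ includes the centered matrices $M-z\one\one^\top$. Larger $b$ allows tuning parameters that depend on the data, as in the Bethe Hessian. Scores of degree one include affine functions of a spectral embedding, and hence the decision rule of $2$-means.

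\begin{theorem}\label{thm:lower}
Fix $d\ge3$, $\alpha>\beta>0$, and $k,b\ge1$ with $I_k<1$. For every $\eps\in(0,1-I_k)$ there is $c>0$ such that the following holds for every $c$-design of degree $k$. With high probability, every score $x$ satisfies
\[
\big|\{v:\sigma_vx_v<n^{-c}\}\big|\ge n^{1-I_k-\eps}.
\]
\end{theorem}

\begin{remark}
The bound holds for all scores at once, including $-x$. So the outlier vectors and coefficients may be chosen with knowledge of $G$ and $\sigma$. The theorem does not exclude correct signs on entries smaller than $n^{-c}$. Such signs do not survive noise of the same order: adding independent noise uniform on $[-2n^{-c},2n^{-c}]$ misclassifies each counted vertex with probability at least $1/4$.
\end{remark}

The lower bound is attained using only the similarity matrix and a clean-up of radius one.

\begin{theorem}\label{thm:upper}
Fix $d\ge3$, $\alpha>\beta>0$, $k\ge1$, and $\eps>0$. Let $u_2$ be the second eigenvector of $W$, and set
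\[
x_v=\sum_{e\in G:\,v\in e}g_k\big((\sqrt n\,u_{2,w})_{w\in e\setminus\{v\}}\big).
\]
With high probability, for one of the two orientations of $u_2$, at most $n^{1-I_k+\eps}$ vertices have $\sigma_vx_v<\frac\eps4\log n$. In particular, $\operatorname{sgn}(x)$ achieves exact recovery if $I_k>1$.
\end{theorem}

For every $c>0$ and $b\ge2$, the vector $x/\log^3n$ is with high probability a score of a $c$-design of degree $k$ (Appendix \ref{app:upper}). Hence $I_k=1$ is the sharp threshold for this class.

Finally, an \emph{even local objective of degree $k+1$} is a function
\[
\Phi(x)=\sum_{A}a_A(G)\prod_{i\in A}x_i,\qquad x\in\{\pm1\}^n,
\]
where $A$ ranges over sets of even size at most $k+1$. For each $v\in A$, the coefficient $a_A(G)$ must be determined by $N_r^G(v)$ and must vanish unless $A\subseteq B_r^G(v)$. No normalization is required.

\begin{theorem}\label{thm:obj}
Fix $d\ge3$, $\alpha>\beta>0$, and $k\ge1$ with $I_k<1$. There is $c>0$ such that, for every even local objective $\Phi$ of degree $k+1$, with high probability some balanced $\sigma'$ that differs from $\sigma$ in exactly two coordinates has $\Phi(\sigma')\ge\Phi(\sigma)$.

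In particular, if $I<1$ and $M$ is a local matrix, then with high probability $\sigma\sigma^\top$ is not the unique maximizer of $\langle M(G),X\rangle$ over any set that contains $xx^\top$ for all balanced $x\in\{\pm1\}^n$.
\end{theorem}

\section{Analysis of Local Objectives}\label{sec:obj}
This section develops the tools shared by both lower bounds. Assume $I_k<1$, fix $\eps\in(0,1-I_k)$, and put
\[
\gamma=\eps/3,\qquad t=2\lceil L^5\rceil,\qquad |\nu|=\sum_s\nu(s),\qquad \pi=\nu/|\nu|.
\]
The exponent in $L^{O(1)}$ depends only on $k$ and $b$. Multiplicative constants may depend on all fixed parameters, including $c$. We need finitely many inequalities $L^{O(1)}\le n^{\delta}$ with $\delta>0$ independent of $c$, and we choose $c$ last so that they all hold. In a tame hypergraph, balls of radius $r$ and $4r$ have at most $L^3$ and $L^9$ vertices for large $n$.

\paragraph{Ambiguous vertices.} Typically, the labels in the hyperedges at $v$, multiplied by $\sigma_v$, follow the weights $\mu$. At about $n^{1-I_k}$ vertices they follow $\nu$ instead. We select a few such vertices in a way that leaves their neighbors random.

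\begin{lemma}\label{lem:plant}
On an extension of the probability space there are a set $U$ with $t/2$ vertices in each community, and lists $\cL_v$, $v\in U$, of $(d-1)$-tuples from $V'=[n]\setminus U$, with the following properties. Let $G'$ be $G$ without the hyperedges that meet $U$, and let $\cF$ be the $\sigma$-field generated by $(U,G',\sigma_{V'})$.
\begin{enumerate}
\item[(a)] $\P(i\in U\mid G,\sigma)=O(n^{I_k+2\gamma-1})=O(n^{-\gamma})$ for every $i$.
\item[(b)] Given $\cF$, the vector $\sigma_U$ is uniform among balanced vectors.
\item[(c)] Given $\cF$ and $\sigma_U$, the lists are independent, and $\cL_v$ consists of $\mathrm{Poisson}(|\nu|\log n)$ independent tuples. A tuple has label pattern $\sigma_vs$ with $s\sim\pi$. Given the pattern, its vertices are independent and uniform in the corresponding communities of $V'$.
\item[(d)] With high probability, the hyperedges of $G$ that meet $U$ are exactly the sets formed by a vertex $v\in U$ and a tuple in $\cL_v$.
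\end{enumerate}
\end{lemma}

If $\cL_v$ has $m_0$ tuples, we list their entries in order as $w_1,\dots,w_m$, where $m=(d-1)m_0$. We call these the \emph{slots} of $v$. Define
\[
T_w=B_r^{G'}(w),\qquad S_v=\{v\}\cup\bigcup_{j\le m}T_{w_j},\qquad S=\bigcup_{v\in U}S_v.
\]
Let $\mathcal T$ be the event that $G$ is tame, (d) holds, and the balls $B^{G'}_{2r}(w)$ around all slots of all $v\in U$ are pairwise disjoint. When $G'$ is tame, disjointness fails with conditional probability $O(t^2L^9\log^2n/n)$. Hence $\P(\mathcal T)=1-o(1)$.

On $\mathcal T$ we have $B_r^G(v)\subseteq S_v$. Also, for $i\in S_v$, the neighborhoods $N_r^G(i)$ and $N_r^{G'}(i)$ meet no other $S_{v'}$, and they are determined by $v$ and $(N^{G'}_{2r}(w_j))_{j\le m}$.

\paragraph{Polynomials in the labels.} By \eqref{eq:orth}, the moments of the slot labels up to order $k$ do not depend on $\sigma_v$. This defeats every polynomial test of degree $k$.

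\begin{lemma}\label{lem:poly}
There is $c_0=c_0(d,k,\alpha,\beta)>0$ such that the following holds for all $m_0\ge0$. Let $\tau$ be a uniform sign, and let $s\in\{\pm1\}^m$ be $\tau$ times a concatenation of $m_0$ independent samples from $\pi$. Every polynomial $f$ of degree at most $k$ satisfies $\P(\tau f(s)\le0)\ge c_0$. If $f$ is odd, then $\P(\tau f(s)\le0,\ \tau=\tau_0)\ge c_0$ for both $\tau_0\in\{\pm1\}$.
\end{lemma}

\paragraph{The coefficients cannot exploit the labels.} Our polynomials have coefficients that depend on the surroundings of the slots. For spectral algorithms they also depend on some global matrices, of the following kind.

A real matrix $\Gamma(U,G')$ is \emph{insensitive} if its norm is at most $L^{O(1)}$ and
\[
\operatorname{rank}\big(\Gamma(U,G')-\Gamma(U,\widetilde G')\big)\le|X|L^{O(1)}
\]
whenever $G'$ and $\widetilde G'$ are tame and differ only in hyperedges that meet the vertex set $X$. Fix a list of at most $L^{O(1)}$ insensitive matrices and a mesh size $L^{-O(1)}$. The \emph{description} $\omega_w$ of $w\in V'$ consists of
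\begin{itemize}
\item the neighborhood $N^{G'}_{2r}(w)$;
\item the relative labels $(\sigma_w\sigma_i)_{i\in T_w}$;
\item the blocks $\Gamma_{T_wT_w}$ for all $\Gamma$ in the list, with each entry rounded at random, without bias, to one of the two nearest multiples of the mesh size.
\end{itemize}
All roundings are independent and are drawn afresh for each slot. For tame $G'$, descriptions lie in a deterministic set $\Omega$ of size $\exp(L^{O(1)})$.

A \emph{payoff} is a function $F:\{\pm1\}\times\{\pm1\}^m\times\Omega^m\times\Xi^m\to[0,1]$, where $\Xi$ is a finite set of \emph{messages} and $m=(d-1)m_0$ with $m_0\le\log^2n$.

\begin{proposition}\label{prop:compare}
Fix a deterministic set $\Xi$ and a deterministic family of payoffs, both of size at most $\exp(L^{O(1)})$. There is an event in $\cF$ of probability $1-o(1)$ on which the following holds. For every $F$ in the family, every $v\in U$, and every map $\xi:V'\to\Xi$, there are maps $\psi_j:\Omega\times\{\pm1\}\to\Xi$ such that
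\[
\E\Big[F\big(\sigma_v,(\sigma_{w_j})_j,(\omega_{w_j})_j,(\xi(w_j))_j\big)\,\Big|\,\cF,\ |\cL_v|=m_0\Big]
\le \E\, F\big(\tau,s,(\omega_j)_j,(\psi_j(\omega_j,s_j))_j\big)+\frac{3m}{L}.
\]
On the right, $(\tau,s)$ is as in Lemma \ref{lem:poly}. The $\omega_j$ are independent of $(\tau,s)$ and are i.i.d.\ from an $\cF$-measurable law.
\end{proposition}

Thus we may treat descriptions as independent of labels, even if every slot sends a message computed from all of $G'$ and $\sigma_{V'}$. Theorem \ref{thm:obj} follows quickly. Given the descriptions, the change in $\Phi$ from flipping $v$ is $\sigma_v$ times an odd polynomial of degree at most $k$ in the slot labels. So a constant fraction of $U$, in each community, can be flipped at no loss.

\section{Analysis of Spectral Algorithms}\label{sec:spec}
\paragraph{Linearizing the eigenvectors.} Fix a design and put $\eta=L^{-10k-6}$. A \emph{grid point} is a pair $\vartheta=(J,\theta^0)$. Here $J$ indexes at most $b$ matrices, and $\theta^0$ is supported on $J$ with coordinates in $[-1,1]\cap(\eta/b)\Z$. There are $L^{O(1)}$ grid points.

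Let $M_j'$ be $M_j(G')$ with the rows and columns in $U$ set to zero, and let $M'(\theta)=\sum_j\theta_jM_j'$. For each grid point define
\[
K=M'(\theta^0)+\mathbf I_U,\qquad \Delta=M(\theta^0)-K,\qquad \Gamma=\operatorname{Re}\,(K-\ii\eta)^{-1}.
\]
The matrix $\Gamma$ is insensitive. Indeed, $\norm\Gamma\le1/\eta$. Changing the hyperedges that meet $X$ changes at most $2|X|L^3$ rows of $K$. By the resolvent identity, the change in $\Gamma$ then has rank at most $4|X|L^3$. We use these matrices in the descriptions, with mesh size $\eta L^{-3}$.

On $\mathcal T$, the matrix $\Delta$ is supported on the blocks $S_v\times S_v$. Let $\overline\Gamma_v$ be the block diagonal matrix on $S_v$ with entry $1$ at $v$ and with the rounded blocks of $\Gamma$ on the sets $T_{w_j}$. Set
\[
A_{v,\vartheta}=\mathbf I+\overline\Gamma_v\,\Delta_{S_vS_v}.
\]
This matrix is a function of $v$, $\vartheta$, and the descriptions of the slots of $v$.

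\begin{proposition}\label{prop:linear}
For each grid point $\vartheta$ there is an $\cF$-measurable set $\mathcal Z_\vartheta$ of at most $\exp(O(L^2\log n))$ vectors, each constant on $U$ and with entries in $n^{-1}\Z\cap[-n,n]$, such that the following holds with high probability. There are sets $U_\vartheta\subseteq U$ of size at most $t/L^2$ such that every outlier vector $u$ has a grid point $\vartheta$ and a vector $\zeta\in\mathcal Z_\vartheta$ with
\[
\norm{A_{v,\vartheta}^{-1}\zeta_{S_v}}\le L^7,\qquad
\norm{\sqrt n\,u_{S_v}-A_{v,\vartheta}^{-1}\zeta_{S_v}}\le\eta L^{10}
\qquad\text{for all }v\in U\setminus U_\vartheta.
\]
In particular, these inverses exist.
\end{proposition}

\paragraph{From eigenvectors to scores.} We regard $\zeta_{T_w}$ as a message sent by the slot $w$. By Proposition \ref{prop:linear}, a score at $v$ is approximately a polynomial of degree $k$ in the messages, with coefficients determined by the descriptions. Proposition \ref{prop:compare} replaces the $j$-th message by $\psi_j(\omega_j,s_j)$. Every function of one sign is affine, so the score becomes a polynomial of degree $k$ in $s$, and Lemma \ref{lem:poly} applies. Finally, $t$ is large enough for a union bound over all choices that the oracle can make.

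\section{Discussion and future work}\label{sec:disc}
The optimal test for one vertex counts the hyperedges whose other $d-1$ members agree, with a sign for their common label. This is a polynomial of degree $k_*$ in their labels. Our results show that outlier eigenvectors of local matrices supply none of this nonlinearity at margin $n^{-c}$. This explains why the min-bisection threshold persists even though $W$ determines $G$. Some locality restriction is necessary, since $\hat\sigma\hat\sigma^\top$ is a matrix built from $G$ for any estimator $\hat\sigma$.

Several questions remain.
\begin{enumerate}
\item Can the margin and the eigenvalue condition be removed from Theorem \ref{thm:lower}?
\item Our radius is a small constant times the typical distance in $G$. At which constant does the barrier disappear?
\item Theorem \ref{thm:obj} rules out the planted partition as the unique optimum of a locally reweighted SDP. Can rounding another optimum succeed when $I<1$?
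\end{enumerate}

\appendix

\section{Proofs from Section \ref{sec:results}: The Thresholds and the Upper Bound}\label{app:upper}
\begin{proof}[Proof of Lemma \ref{lem:Ik}]
The objective in \eqref{eq:Ik} is strictly concave. It tends to $-\infty$ at infinity, because an odd $g$ has $\min g=-\max|g|$. So it has a unique maximizer, which is symmetric by uniqueness. Equation \eqref{eq:orth} is the first-order condition.

A symmetric element of $\mathcal P_1$ has the form $z\sum_is_i$. The derivative of the objective at $z=0$ is positive, so $I_1=I$. For $k\ge k_*$, the space $\mathcal P_k$ contains all odd functions. Optimizing separately on each pair $\{s,-s\}$ gives $(\sqrt{\mu(s)}-\sqrt{\mu(-s)})^2$, and these terms sum to $\Ifull$. For odd $k$ we have $\mathcal P_k=\mathcal P_{k+1}$.

Suppose that $k<k_*$ is odd and $I_k=I_{k+2}$. Then $g_k=g_{k+2}$, so \eqref{eq:orth} holds on $\mathcal P_{k+2}$. Let $\chi(s)=(d-1)^2-(\sum_is_i)^2$. This function is even, vanishes at $\pm\one$, and is positive elsewhere on the cube. Applying \eqref{eq:orth} to $\chi g_k$ and pairing $s$ with $-s$ gives
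\[
\sum_s\chi(s)\,g_k(s)\sinh g_k(s)=0.
\]
Hence $g_k$ is supported on $\{\pm\one\}$. A nonzero odd function with this support has degree $k_*>k$, so $g_k=0$. This contradicts $I_k\ge I_1>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $W^*=\E[W\mid\sigma]$. Its second eigenvalue $\lambda^*$ satisfies $W^*\sigma=\lambda^*\sigma$. Both $\lambda^*$ and its distance to the other eigenvalues are $\Theta(\log n)$. We use two results of \cite[Theorem 5 and Corollary C.1 of the arXiv version]{GJ23}, valid for all $\alpha>\beta>0$. First, $\E\norm{W-W^*}=O(\sqrt{\log n})$. Second, with high probability, one orientation of $y=\sqrt n\,u_2$ satisfies
\[
\norm{y-W\sigma/\lambda^*}_\infty=O(1/\log\log n).
\]
By binomial tail bounds, with high probability all degrees are $O(\log n)$ and all entries of $W$ are $O(1)$. In that case $\norm y_\infty=O(1)$.

Let $z=(W-W^*)\sigma$. Fix $v$, and condition on $\sigma$ and on the hyperedges at $v$, assuming there are $O(\log n)$ of them. Let $N$ be the set of neighbors of $v$. For any choice of signs,
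\[
\sum_{w\in N}\pm z_w=\sum_{e:\,e\cap N\ne\emptyset}c_e\big(1\{e\in G\}-p_e\big),\qquad |c_e|\le d^2.
\]
The terms with $v\in e$ contribute $O(\log n)$. The others are independent and centered, with total variance $O(\log^2n)$. By Bernstein's inequality, their sum exceeds $C\log^{3/2}n$ with probability at most $2^{-|N|}n^{-2}$ if $C$ is large. A union bound over the signs and over $v$ gives $\sum_{w\in N}|z_w|=O(\log^{3/2}n)$ for all $v$.

Since $W\sigma/\lambda^*=\sigma+z/\lambda^*$, we obtain $\sum_wW_{vw}|y_w-\sigma_w|=o(\log n)$. The polynomial $g_k$ is odd, and Lipschitz on bounded sets. So, uniformly in $v$,
\[
\sigma_vx_v=X_v+o(\log n),\qquad X_v=\sum_{e\in G:\,v\in e}g_k(\sigma_v\sigma_{e\setminus\{v\}}).
\]
Finally,
\[
\E[e^{-X_v}\mid\sigma]\le\exp\Big(-\sum_{e\ni v}p_e\big(1-e^{-g_k(\sigma_v\sigma_{e\setminus\{v\}})}\big)\Big)=n^{-I_k+o(1)}.
\]
Hence $\P(X_v\le\frac\eps2\log n)\le n^{-I_k+\eps/2+o(1)}$, and Markov's inequality gives the stated count. If $I_k>1$, take $\eps<I_k-1$.
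\end{proof}

To see that $x/\log^3n$ is a score, use the matrices $W/(d\log^2n)$ and $\mathbf I$. By the norm bound above and Weyl's inequality, $u_2$ is an outlier vector with high probability. For each odd $j\le k$, use the form whose entry at distinct $i_1,\dots,i_j\neq v$ is the number of hyperedges containing $\{v,i_1,\dots,i_j\}$, divided by $\log^2n$, and whose other entries are zero.

\section{Proofs from Section \ref{sec:obj}: Analysis of Local Objectives}\label{app:obj}
\subsection{Selecting ambiguous vertices}
\begin{proof}[Proof of Lemma \ref{lem:plant}]
Given $\sigma$, and independently of $G$, choose a pool $U_0$ with $\lceil n^{I_k+2\gamma}\rceil$ uniformly random vertices from each community. We will take $U\subseteq U_0$, which gives (a).

Condition on $\sigma$ and $U_0$. The \emph{link} of $v\in U_0$ is the set of hyperedges $e$ with $e\cap U_0=\{v\}$. The links are independent of each other and of all remaining hyperedges. Let $\mathsf P_v$ be the law of the link of $v$. Let $\mathsf Q_v$ be the product law in which $p_e$ is replaced by $q_e=p_e\exp(-g_k(\sigma_v\sigma_{e\setminus\{v\}}))$, and put $\Lambda_v=d\mathsf Q_v/d\mathsf P_v$. For fixed $z\in(0,1)$,
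\begin{align*}
\log\E_{\mathsf Q_v}\Lambda_v^z&=\sum_e\Big[q_e\big((q_e/p_e)^z-1\big)+z(p_e-q_e)+O(p_e^2)\Big]\\
&=\Big[\sum_s\nu(s)\big(e^{-zg_k(s)}-1\big)+zI_k+o(1)\Big]\log n.
\end{align*}
By \eqref{eq:orth}, the sum over $s$ is $O(z^2)$. Taking $z$ small gives $\mathsf Q_v(\Lambda_v>n^{I_k+\gamma})\le n^{-\gamma'}$ for some $\gamma'>0$ independent of $c$.

Independently for each $v\in U_0$, \emph{accept} $v$ with probability
\[
\Lambda_v\,n^{-I_k-\gamma}\,1\{\Lambda_v\le n^{I_k+\gamma}\}.
\]
The overall acceptance probability is $(1-o(1))n^{-I_k-\gamma}$. So with high probability each community has at least $n^\gamma/2\ge t$ accepted vertices. Form $U$ by choosing $t/2$ of them uniformly in each community. If there are too few, choose uniformly from the pool instead.

The law of $(G,\sigma,U)$ is invariant under permutations of $[n]$. A permutation supported on $U$ leaves $(U,G',\sigma_{V'})$ unchanged. This proves (b).

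Now condition also on the accepted set, assumed large enough, and on $U$ and $G'$. The links of the vertices in $U$ are independent, and each has law within $n^{-\gamma'}$ of $\mathsf Q_v$ in total variation.

The list in (c) is a Poisson process of tuples. Tuples that repeat a vertex or meet $U_0$ have total intensity $O(n^{-\gamma}\log n)$. The other tuples give each possible hyperedge $e$ of the link the intensity $q_e(1+O(t/n))$. Replacing the Poisson variables by Bernoulli$(q_e)$ variables costs $O(\sum_eq_e^2+t\log n/n)$ in total variation. Summed over $v\in U$, all these errors are $o(1)$. We can therefore draw lists with exactly the law in (c) that agree with the links with high probability.

Finally, the hyperedges with at least two pool vertices are independent of $U$ given $(\sigma,U_0)$. The expected number of them that meet $U$ is $O(tn^{-\gamma}\log n)=o(1)$. This proves (d).
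\end{proof}

We record a consequence of (b) and (c). Given $\cF$, the pairs $(\sigma_v,\cL_v)$ are distributed as independent pairs with uniform signs, conditioned on $\sum_{v\in U}\sigma_v=0$. That event has probability at least $1/(t+1)$, and the conditioning does not change the law of a single pair. Suppose that each event $E_v$ is determined by $\cF$, $\sigma_v$, $\cL_v$, and the roundings at the slots of $v$. Hoeffding's inequality then gives
\begin{equation}\label{eq:hoeff}
\P\Big(\Big|\sum_{v\in U}\big(1_{E_v}-\P(E_v\mid\cF)\big)\Big|\ge\delta t\ \Big|\ \cF\Big)\le2(t+1)e^{-2\delta^2t}.
\end{equation}

\subsection{Polynomials in the labels}
\begin{proof}[Proof of Lemma \ref{lem:poly}]
We may assume that $f$ is multilinear. Split $s$ into its $m_0$ blocks and consider a monomial of degree at most $k$. If it has odd degree in some block, then by \eqref{eq:orth} its mean is zero given either value of $\tau$. Otherwise it is even, and its mean does not depend on $\tau$. So $\bar f=\E[f(s)\mid\tau]$ is a constant. If $f$ is odd, then $\bar f=-\bar f=0$.

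Let $\pi_{\min}>0$ be the smallest atom of $\pi$. We use hypercontractivity on product spaces \cite[Theorem 10.21]{OD14}. It states that if $X$ is a sum of functions, each depending on at most $k$ of a family of independent variables with all atoms at least $\pi_{\min}$, then
\[
\E X^4\le(9/\pi_{\min})^k(\E X^2)^2.
\]
Apply this to $X=f(s)-\bar f$, given $\tau$. If $X$ is not identically zero, then H\"older's inequality and $\E X=0$ give
\[
\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\le\E|X|=2\,\E\big[|X|1\{X<0\}\big]\le2\sqrt{\E X^2\;\P(X<0)}.
\]
The same holds for $-X$. So in all cases $\P(f\le\bar f\mid\tau)$ and $\P(f\ge\bar f\mid\tau)$ are both at least $2c_0$, where $c_0=\frac18(\pi_{\min}/9)^k$. If $\bar f\le0$, use the first bound with $\tau=1$. If $\bar f\ge0$, use the second with $\tau=-1$. For odd $f$, both apply.
\end{proof}

\subsection{Proving Proposition \ref{prop:compare}}
Given $\cF$, let $\mathsf D_+$ and $\mathsf D_-$ be the laws of $\omega_w$ for $w$ uniform in the two communities of $V'$. These laws have disjoint supports, since a description includes the name of $w$. Nevertheless, no small family of tests fixed in advance can distinguish them.

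\begin{lemma}\label{lem:blind}
Fix a deterministic family of $\exp(L^{O(1)})$ functions $\phi:\Omega\to[0,1]$. With high probability, $G'$ is tame and $|\mathsf D_+(\phi)-\mathsf D_-(\phi)|\le n^{-1/4}$ for every $\phi$ in the family.
\end{lemma}

\begin{proof}
Fix $\phi$ and a deterministic set $U$ of size $t$. For a configuration $(\sigma_{V'},G')$ with $G'$ tame, let
\[
Z=\sum_{w\in V'}\sigma_w\,\E_{\mathrm{round}}\,\phi(\omega_w).
\]
Negating all labels leaves the descriptions unchanged, so it negates $Z$.

Define the distance between two configurations as the least size of a set $X$ such that they differ only in labels in $X$ and in hyperedges meeting $X$. This is a metric. We claim that $Z$ is $L^{O(1)}$-Lipschitz on tame configurations.

Take two tame configurations and such a set $X$. At most $2|X|L^9$ vertices are within distance $2r$ of $X$ in either hypergraph, and each changes $Z$ by at most $2$. For every other $w$, the label, the neighborhood, and the relative labels agree. The term of $w$ then changes by at most the inverse mesh size times
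\[
\sum_\Gamma\sum_{i,j\in T_w}|\Gamma_{ij}-\widetilde\Gamma_{ij}|.
\]
For a fixed $\Gamma$, summing over these $w$ gives an inner product $\langle\Gamma-\widetilde\Gamma,H\rangle$, where $|H_{ij}|\le|\{w:i,j\in T_w\}|$. The absolute row and column sums of $H$ are at most $L^6$, so $\norm H\le L^6$. The inner product is at most
\[
\norm H\cdot\norm{\Gamma-\widetilde\Gamma}\cdot\operatorname{rank}(\Gamma-\widetilde\Gamma)\le|X|L^{O(1)}.
\]
This proves the claim.

Extend $Z$ to all configurations with the same Lipschitz constant, and replace the extension by its odd part under negation of the labels. This keeps the Lipschitz constant and the values on tame configurations.

Suppose first that the labels are i.i.d.\ uniform. Then $\E Z=0$. Generate the hypergraph from the labels and one independent uniform variable per $d$-set $e$. Group $\sigma_i$ with the variables of the sets that have $\max e=i$. Changing one group moves the configuration by distance at most one. McDiarmid's inequality gives
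\[
\P(|Z|>n^{3/4}/4)\le2\exp\big(-n^{1/2}/L^{O(1)}\big).
\]
Conditioning $\sigma$ to be balanced multiplies this bound by at most $n+1$. Now take a union bound over $\phi$ and over the at most $n^t$ sets $U$. The resulting event covers the random set $U$ of Lemma \ref{lem:plant}. For that set $V'$ is balanced, so $\mathsf D_+(\phi)-\mathsf D_-(\phi)=2Z/(n-t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
A \emph{section} is a function on $\Omega\times\Xi$ obtained from a payoff in the family by fixing all arguments except the description and message of one slot. There are $\exp(L^{O(1)})$ sections. By sampling, Hoeffding's inequality, and a union bound over $\Omega\times\Xi$, every convex combination of sections is uniformly within $1/L$ of an average of $\lceil L^2\log(4|\Omega||\Xi|)\rceil$ sections. There are $\exp(L^{O(1)})$ such averages $H$.

Apply Lemma \ref{lem:blind} to the functions $H^*(\omega)=\max_{\xi\in\Xi}H(\omega,\xi)$. On the resulting event, every convex combination $H$ of sections satisfies
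\begin{equation}\label{eq:max}
\mathsf D_-(H^*)\le\mathsf D_+(H^*)+3/L.
\end{equation}

Start from the left side of the proposition, writing $\tau=\sigma_v$ and $s_j=\sigma_{w_j}$. We replace the slots one at a time. Throughout, the description--message pairs are independent given $(\tau,s)$, and the law of the $j$-th pair depends only on $s_j$.

At step $j$, let $H_\pm(\omega,\xi)$ be the expected payoff given $s_j=\pm1$ when $(\omega,\xi)$ is placed in slot $j$. These functions are convex combinations of sections. Given $s_j=\pm1$, the current description in slot $j$ has law $\mathsf D_\pm$. So the current expected payoff is at most
\[
\P(s_j=1)\,\mathsf D_+(H_+^*)+\P(s_j=-1)\,\mathsf D_-(H_-^*).
\]
Let $\psi_j(\omega,\pm1)$ maximize $H_\pm(\omega,\cdot)$. Replace slot $j$ by $(\omega_j,\psi_j(\omega_j,s_j))$, where $\omega_j\sim\mathsf D_+$ is independent of everything else. The new expected payoff is the last display with $\mathsf D_+$ in place of $\mathsf D_-$. By \eqref{eq:max}, it is smaller than the old one by at most $3/L$. Summing over the $m$ steps completes the proof.
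\end{proof}

\subsection{Proving Theorem \ref{thm:obj}}
\begin{proof}
Use no insensitive matrices, and let $\Xi$ have one element. Flipping $v$ changes $\Phi(\sigma)$ by $-2\sigma_vf_v$, where
\[
f_v=\sum_{A\ni v}a_A(G)\prod_{i\in A\setminus\{v\}}\sigma_i.
\]
On $\mathcal T$, the coefficients are determined by $v$ and the descriptions of its slots. For $i\in T_{w_j}$, the label $\sigma_i$ is $s_j=\sigma_{w_j}$ times a relative label recorded in the description. Thus $f_v=f_v(s,\omega)$ is, for fixed $\omega$, an odd polynomial of degree at most $k$ in $s$. Set $f_v(\cdot,\omega)=0$ for sequences $\omega$ that cannot occur on $\mathcal T$.

Apply Proposition \ref{prop:compare} to the payoffs $1-1\{\tau=\tau_0,\ \tau f_v(s,\omega)\le0\}$, indexed by $v\in[n]$, $\tau_0$, and $m_0$. On the right side, condition on $\omega$ and use Lemma \ref{lem:poly}. Since $|\cL_v|\le\log^2n$ with probability $1-o(1)$, we obtain
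\[
\P(\sigma_v=\tau_0,\ \sigma_vf_v\le0\mid\cF)\ge c_0-o(1)
\]
for all $v\in U$ and both $\tau_0$. By \eqref{eq:hoeff}, with high probability there are $v,v'\in U$ with opposite labels such that $\sigma_vf_v\le0$ and $\sigma_{v'}f_{v'}\le0$. On $\mathcal T$, no set $A$ with $a_A\ne0$ contains both. So flipping both preserves balance and does not decrease $\Phi$. The last assertion of the theorem is the case $\Phi(x)=x^\top M(G)x$.
\end{proof}

\section{Proofs from Section \ref{sec:spec}: Analysis of Spectral Algorithms}\label{app:spec}
\subsection{Proving Proposition \ref{prop:linear}}
Fix a grid point $\vartheta=(J,\theta^0)$. Let $P$ be the spectral projector of $M(\theta^0)$ for the interval $[-\frac1{2L},\frac1{2L}]$. Call $\vartheta$ \emph{active} if $\operatorname{rank}P\le L$.

Let $\Pi$ be the spectral projector of $K$ for $[-\frac1{4L},\frac1{4L}]$. Let $R$ be the inverse of $K$ on the range of $\mathbf I-\Pi$, extended by zero. Then $RK=\mathbf I-\Pi$ and $\norm R\le4L$. Both $\Pi$ and $R$ are $\cF$-measurable and preserve the splitting $\R^U\oplus\R^{V'}$. On $\R^U$ we have $\Pi=0$ and $R=\mathbf I$.

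Put $\ell=\lceil1/c\rceil$. A \emph{word} is a product of at most $\ell$ factors $\eta RM'_j$ with $j\in J$, including the empty product. There are $O(1)$ words, each of norm at most one when $G'$ is tame.

If $\operatorname{rank}\Pi\le L$, let $\mathcal V\subseteq\R^{V'}$ be the span of all words applied to the range of $\Pi$ and to $R\one_{V'}$, where $\one_{V'}$ is the indicator vector of $V'$. Then $\dim\mathcal V=O(L)$. Choose an $\cF$-measurable orthonormal basis $(e_i)$ of $\mathcal V$. Let $\mathcal Z_\vartheta$ consist of the vectors
\begin{equation}\label{eq:Z}
\kappa\one_U+\sqrt n\sum_iz_ie_i,\qquad |\kappa|\le b,\quad\norm z\le10bL,
\end{equation}
with $\kappa,z_i\in n^{-2}\Z$, after rounding every entry down to a multiple of $1/n$. This set has the required form and size. Put
\[
\rho_v=1+n\sum_i\norm{(e_i)_{S_v}}^2,\qquad U_\vartheta=\{v\in U:\rho_v>L^9\}.
\]
If $\operatorname{rank}\Pi>L$, let $\mathcal Z_\vartheta$ and $U_\vartheta$ be empty.

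On $\mathcal T$, the set $S$ is partitioned into the singletons $\{v\}$, $v\in U$, and the sets $T_w$ of the slots. For a matrix $H$, let $\widehat H$ be the block diagonal part of $H_{SS}$ for this partition.

\begin{lemma}\label{lem:good}
With high probability, $\mathcal T$ holds and every active grid point satisfies:
\begin{enumerate}
\item[(i)] $\norm{\mathbf I_SP}\le\eta$;
\item[(ii)] $\operatorname{rank}\Pi\le L$ and $\norm{\mathbf I_S\Pi}\le\eta$;
\item[(iii)] $\norm{H_{SS}-\widehat H}\le n^{-1/2}L^{O(1)}$ whenever $H$ is a word multiplied on the right by $R$;
\item[(iv)] $\sum_{v\in U}\rho_v\le L^{O(1)}$ and $|U_\vartheta|\le t/L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are only $L^{O(1)}$ grid points. So Markov's inequality turns each expectation bound below into a bound for all grid points at once, at the cost of a factor $L^{O(1)}$.

(i) The projector $P$ is a function of $G$. On $\mathcal T$, every vertex of $S$ is within distance $r+1$ of $U$ in $G$. If $G$ is tame and $\vartheta$ is active, Lemma \ref{lem:plant}(a) gives
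\[
\E\Big[\sum_{v\in U}\ \sum_{i\in B^G_{r+1}(v)}P_{ii}\ \Big|\ G,\sigma\Big]=O(L^{10}n^{-\gamma}).
\]
Since $\norm{\mathbf I_SP}^2\le\sum_{i\in S}P_{ii}$, part (i) follows.

For the other parts, condition on $\cF$ with $G'$ tame. Given also the number of slots and their labels, the slots are independent, and each slot $w$ satisfies
\begin{equation}\label{eq:sample}
\P(i\in T_w)\le3L^3/n\qquad\text{for every }i\in V'.
\end{equation}

(ii) Let $\widetilde\Pi$ project onto an $\cF$-measurable subspace of the range of $\Pi$, of dimension $\min\{\operatorname{rank}\Pi,\lfloor L\rfloor+1\}$. By \eqref{eq:sample}, $\E\sum_{i\in S}\widetilde\Pi_{ii}\le L^{O(1)}/n$. So $\norm{\mathbf I_S\widetilde\Pi}\le\eta$ with high probability. The matrix $\Delta$ is supported on $S\times S$ and has norm at most $2b+1$. Hence every unit vector $x$ in the range of $\widetilde\Pi$ satisfies
\[
\norm{M(\theta^0)x}\le\norm{Kx}+\norm{\Delta x}\le\frac1{4L}+(2b+1)\eta<\frac1{2L}.
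\]
No such $x$ is orthogonal to the range of $P$. At an active point this forces $\operatorname{rank}\widetilde\Pi\le L$, and therefore $\widetilde\Pi=\Pi$.

(iii) The matrix $H$ preserves the splitting $\R^U\oplus\R^{V'}$ and is diagonal on $\R^U$. For two different slots $w,w'$, \eqref{eq:sample} gives
\[
\E\norm{H_{T_wT_{w'}}}_F^2\le(3L^3/n)^2\norm H_F^2\le(3L^3/n)^2\cdot16L^2n.
\]
The expected number of pairs of slots is $O(t^2\log^2n)$, so (iii) follows.

(iv) By \eqref{eq:sample}, $\E[\rho_v\mid\cF]=O(L^4\log n)\le L^6$. This gives the first bound, and also $\P(\rho_v>L^9\mid\cF)\le L^{-3}$. For the second bound, apply \eqref{eq:hoeff} with $\delta=L^{-2}/2$. The failure probability is at most $2(t+1)e^{-L}$ per grid point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Work on the event of Lemma \ref{lem:good}. The rest of the argument is deterministic. Let $u$ be an outlier vector with parameter $\theta$, and put $y=\sqrt n\,u$. Then $M(\theta)y=\kappa\one$ with $|\kappa|\le b$. Choose a grid point whose set $J$ is the support of $\theta$ and which has $\norm{\theta-\theta^0}_1\le\eta$. It is active by Weyl's inequality.

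\emph{Step 1: an exact linear equation.} Let
\[
E=M'(\theta^0-\theta),\qquad \Delta_\theta=M(\theta)-M'(\theta)-\mathbf I_U.
\]
Then $M(\theta)=K-E+\Delta_\theta$, $\norm E\le\eta$, and $\norm{\Delta_\theta-\Delta}\le2\eta$. Like $\Delta$, the matrix $\Delta_\theta$ is supported on the blocks $S_v\times S_v$. We identify both with their restrictions to $S$ when convenient.

Applying $R$ to $M(\theta)y=\kappa\one$ gives $(\mathbf I-RE)y+R\Delta_\theta y=\Pi y+\kappa R\one$. Since $\norm{RE}\le L^{-2}$, we may define
\[
Y=(\mathbf I-RE)^{-1}R,\qquad \zeta^\circ=(\mathbf I-RE)^{-1}(\Pi y+\kappa R\one).
\]
Restricting to $S$, we obtain
\begin{equation}\label{eq:exact}
(\mathbf I+Y_{SS}\Delta_\theta)\,y_S=\zeta^\circ_S.
\end{equation}

Up to an error $O(n^{-2})$ in norm, $(\mathbf I-RE)^{-1}$ equals $\sum_{i\le\ell}(RE)^i$. This sum is a combination of words with coefficients in $[-1,1]$. By Lemma \ref{lem:good}(iii),
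\begin{equation}\label{eq:offdiag}
\norm{Y_{SS}-\widehat Y}\le n^{-1/2}L^{O(1)}.
\end{equation}
The same expansion shows that $\zeta^\circ$ is within $1/n$ of a vector of the form \eqref{eq:Z} with real coefficients. Rounding yields $\zeta\in\mathcal Z_\vartheta$ with $\norm{\zeta-\zeta^\circ}=O(n^{-1/2})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:zeta}
\norm{\zeta_{S_v}}=O(L\sqrt{\rho_v})\qquad\text{for all }v\in U.
\end{equation}

\emph{Step 2: the equation is well conditioned.} Let $C=(K-\ii\eta)^{-1}$ and $C_0=(M(\theta^0)-\ii\eta)^{-1}$. The resolvent identity gives $(\mathbf I-C_0\Delta)(\mathbf I+C\Delta)=\mathbf I$. Since $\Delta$ is supported on $S\times S$,
\[
(\mathbf I+C_{SS}\Delta)^{-1}=\mathbf I-(C_0)_{SS}\Delta.
\]
Splitting $C_0$ along $P$ and using Lemma \ref{lem:good}(i) gives $\norm{(C_0)_{SS}}\le2L+\eta^2/\eta$. So this inverse has norm $O(L)$.

Next, $\norm{C(\mathbf I-\Pi)-R}\le16\eta L^2$, and $\norm{(C\Pi)_{SS}}\le\eta$ by Lemma \ref{lem:good}(ii). Also $\norm{Y-R}=O(\eta L^2)$. Taking real parts or block diagonal parts does not increase the norm, and rounding changes each block of $\Gamma$ by at most $\eta$ in norm. Together with \eqref{eq:offdiag}, this shows that
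\[
C_{SS},\qquad Y_{SS},\qquad \widehat Y,\qquad \bigoplus_{v\in U}\overline\Gamma_v
\]
are within $O(\eta L^2)$ of each other. Since $\eta L^3=o(1)$, the three matrices
\[
\mathbf I+Y_{SS}\Delta_\theta,\qquad \mathbf I+\widehat Y\Delta_\theta,\qquad \bigoplus_{v\in U}A_{v,\vartheta}
\]
are invertible. Their inverses have norm $O(L)$ and are within $O(\eta L^4)$ of each other.

\emph{Step 3: separating the vertices of $U$.} By \eqref{eq:exact}, \eqref{eq:zeta}, and Lemma \ref{lem:good}(iv), we have $\norm{y_S}\le L^{O(1)}$. Then \eqref{eq:exact} and \eqref{eq:offdiag} give
\[
\norm{(\mathbf I+\widehat Y\Delta_\theta)y_S-\zeta_S}\le n^{-1/2}L^{O(1)}\le\eta.
\]
The matrix on the left is block diagonal over the sets $S_v$, so we can solve one block at a time. For $v\notin U_\vartheta$ we have $\norm{\zeta_{S_v}}=O(L^{11/2})$ by \eqref{eq:zeta}. Hence $\norm{A_{v,\vartheta}^{-1}\zeta_{S_v}}=O(L^{13/2})\le L^7$, and
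\[
\norm{y_{S_v}-A_{v,\vartheta}^{-1}\zeta_{S_v}}=O(\eta L^4)\norm{\zeta_{S_v}}+O(\eta L)\le\eta L^{10}.\qedhere
\]
\end{proof}

\subsection{Proving Theorem \ref{thm:lower}}
\begin{proof}
We first show that, with high probability, every score $x$ has a vertex $v\in U$ with $\sigma_vx_v<1/L$.

A \emph{surrogate} $(\tilde x_v)_{v\in U}$ is defined like a score, with two changes. Each coefficient $h$ is a multiple of $1/n$. Each factor $y^{(l)}$ is specified by a grid point $\vartheta$ and a vector $\zeta\in\mathcal Z_\vartheta$, and its restriction to $S_v$ is replaced by $A_{v,\vartheta}^{-1}\zeta_{S_v}$. The arrays $a_v$ and the matrices $A_{v,\vartheta}$ are computed from the descriptions of the slots of $v$. We set $\tilde x_v=0$ if a required inverse does not exist, or if the descriptions cannot occur on $\mathcal T$. A surrogate has at most $kL$ factors. So, given $\cF$, there are at most $\exp(O(L^3\log n))$ surrogates.

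\emph{Every score is close to a surrogate.} Given a score, apply Proposition \ref{prop:linear} to each factor and round the coefficients. The exceptional sets $U_\vartheta$ involved cover at most $kt/L$ vertices. Each form has at most $L^{3k}$ entries at $v$, so every other $v\in U$ satisfies
\begin{equation}\label{eq:close}
|x_v-\tilde x_v|\le L\cdot L^{3k}\Big(k(2L^7)^{k-1}\eta L^{10}+\frac{L^{7k}}n\Big)=O(L^{-2}).
\end{equation}

\emph{Every surrogate fails on a constant fraction of $U$.} Fix a surrogate. Let the message $\xi(w)$ list the restrictions to $T_w$ of its vectors $\zeta$, in vertex order and padded with zeros. Messages lie in the deterministic set $\Xi$ of $\lfloor kL\rfloor\times\lfloor L^3\rfloor$ arrays with entries in $n^{-1}\Z\cap[-n,n]$.

The value $\tilde x_v$ is a function of the descriptions and messages of the slots of $v$. This function is specified by $v$, $m_0$, the forms, the coefficients, the grid points, and the constant values of the vectors $\zeta$ on $U$. It therefore belongs to a deterministic family of size $\exp(L^{O(1)})$. For fixed descriptions, it is a polynomial of degree at most $k$ in the entries of the messages.

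Apply Proposition \ref{prop:compare} to the payoffs $1\{\tau\tilde x_v>0\}$. On the right side, condition on $\omega$. Each entry of $\psi_j(\omega_j,s_j)$ is an affine function of $s_j$, so $\tilde x_v$ is a polynomial of degree at most $k$ in $s$. Recall that $|\cL_v|\le\log^2n$ with probability $1-o(1)$. Lemma \ref{lem:poly} now gives
\[
\P(\sigma_v\tilde x_v\le0\mid\cF)\ge c_0-o(1),
\]
uniformly over surrogates and $v\in U$, on an event in $\cF$ of probability $1-o(1)$.

Apply \eqref{eq:hoeff} with $\delta=c_0/3$. Since $t\ge L^5$, we can take a union bound over the surrogates. So with high probability every surrogate has $\sigma_v\tilde x_v\le0$ for at least $c_0t/2$ vertices $v\in U$. As $c_0t/2>kt/L$, \eqref{eq:close} shows that every score has a vertex $v\in U$ with $\sigma_vx_v<1/L$.

\emph{Counting the failures.} Let $\mathcal B$ be the event that some score has fewer than $n^{1-I_k-\eps}$ vertices with $\sigma_vx_v<1/L$. This event is determined by $(G,\sigma)$. On $\mathcal B$, choose such a score as a function of $(G,\sigma)$, and let $X$ be its set of failing vertices. By Lemma \ref{lem:plant}(a),
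\[
\P(\mathcal B,\ X\cap U\ne\emptyset)=O\big(n^{1-I_k-\eps}\cdot n^{I_k+2\gamma-1}\big)=O(n^{-\gamma}).
\]
We have just shown that $\P(\mathcal B,\ X\cap U=\emptyset)=o(1)$. Hence $\P(\mathcal B)=o(1)$.
\end{proof}

\end{document}
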